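\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{A Universal Buffer Law for Heterogeneous Multi-hop MANETs with Poisson Meetings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-hop relay mobile ad hoc network (MANET) of $n$ identical nodes, a shared relay buffer of $B$ packets retains a fraction $B/(B+n-2)$ of the relay capacity. We show that a law of this form holds in every network whose node pairs meet as independent Poisson processes, with arbitrary known rates and one packet per direction at each meeting. For every traffic matrix with $F\le n$ destinations and every $B\ge1$, a lossless local handshake algorithm supports all rates strictly below the fraction $B/(B+12F)$ of the infinite-buffer multi-hop capacity region. Hop counts, node degrees and ratios of meeting rates do not enter. The buffer occupancies have an exact product form in spite of blocking. In particular, a fraction $1-\epsilon$ of any capacity point needs only $O(1/\epsilon)$ buffer places per destination, and the mean end-to-end delay to a destination with rate $\mu_d$ is then $O(n/(\epsilon\mu_d))$. Conversely, in the homogeneous network no uncoded policy exceeds the fraction $B/(B+\Omega(n))$ or has delay of smaller order near capacity. That network is therefore a worst case, up to constants.
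\end{abstract}

\section{Introduction}
In a mobile ad hoc network (MANET), packets travel in the buffers of moving nodes and change hands when nodes meet. With unlimited buffers such networks are well understood. Two-hop relaying gives constant per-node throughput among identical nodes \cite{GT}, with a known delay \cite{NM}. For heterogeneous nodes, longer routes are needed and the capacity region is described by a multicommodity flow \cite{TE,GGL}. A basic question is how much of this region survives when buffers are limited, and at what delay.

Herdtner and Chong \cite{HC} showed that limited storage restricts the gain from mobility. Liu \emph{et al.} \cite{Liu14} studied two-hop relaying among $n$ identical nodes with a shared relay buffer of size $B$, and found that the relay capacity is multiplied by
\begin{equation}
\frac{B}{B+n-2}. \label{eq:law}
\end{equation}
Liu, Xu and Jiang \cite{LXJ}, whose work is our starting point, considered a handshake that prevents overflow. They obtained the blocking probability from a fixed-point equation and derived the queuing and delivery delays from it. Limited source buffers were added in \cite{Liu16}.

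However, these analyses rely on symmetry and on each packet visiting at most one relay. On longer routes a full buffer blocks its upstream neighbors, and blocking can spread. Lossless control of general networks was studied in \cite{GLS,LMS,XE}. These works treat slotted models, but their guarantees depend on the network size. For instance, coming within $\epsilon$ of capacity takes a buffer of order $n/\epsilon$ \emph{for each flow} in \cite{LMS,XE}, hence of order $n^2/\epsilon$ per node for $n$ flows. Floating queues \cite{SN} need less, but they drop packets and their constants depend on the network. Buffers independent of the network size are known to suffice in special topologies, such as tandem lines \cite{Martin} and, for a constant fraction of capacity, static planar networks \cite{JMS}.

This paper shows that \eqref{eq:law} is, up to the constant in front of $n$, a guarantee for \emph{all} networks with independent Poisson meetings. The main contributions are as follows.

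\begin{itemize}
\item For any meeting rates, any traffic with $F$ destinations and any $B\ge1$, we support all rates strictly below the fraction $B/(B+12F)$ of the capacity region (Theorem~\ref{th:cap}). This includes buffers with fewer places than there are destinations. The algorithm is given a flow computed in advance, and otherwise inspects only the two nodes that meet. Its stationary occupancy law is explicit.

\item We bound the mean delivery delay for every $B$. For $B\ge F$ we also bound the source backlog by $O(1/(1-\rho))$ at load $\rho$, uniformly over all networks (Theorem~\ref{th:delay}). Thus $B=O(F/\epsilon)$ suffices for a fraction $1-\epsilon$ of capacity, with end-to-end delay $O(n/(\epsilon\mu_d))$ to a destination with rate $\mu_d$.

\item In the homogeneous network with the traffic of \cite{LXJ}, the buffer law and the delay near capacity are order-optimal among all uncoded policies, including centralized multi-hop policies with replication (Theorem~\ref{th:conv}).
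\end{itemize}

Classical product forms with blocking use reversible routing, or devices such as stopping the whole network while one buffer is full \cite{vD}. Ours come from interacting particle systems. With one place per destination, our first algorithm is an exclusion process with balanced rates, whose product form is classical \cite{Spitzer}. With more places it is a misanthrope process, and identity \eqref{eq:grad} below is a form of the condition of Cocozza-Thivent \cite{CT}. The new step is a solution of this identity whose values are probabilities and whose mean tends to one at the optimal speed. Our second algorithm carries the overtaking rule of Karimipour \cite{Kar} from a line to arbitrary multicommodity flows.

Section~\ref{sec:pre} presents the model and the algorithms. Section~\ref{sec:proc} analyzes the delivery processes and Section~\ref{sec:delay} the delay. Section~\ref{sec:conv} proves the converse, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:end} concludes.

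\section{Preliminaries}\label{sec:pre}
\subsection{System Models}
\emph{Network model}: There are $n$ nodes. Each pair $\{u,v\}$ meets at the points of a Poisson process of rate $w_{uv}=w_{vu}\ge0$, independently of other pairs. At a meeting each node may send one packet to the other. The two transfers are simultaneous, so two full buffers can trade packets. Meetings are instantaneous and do not interfere. Poisson meetings are the usual model of a sparse MANET \cite{GNK}, and they replace the slotted cell model of \cite{LXJ}. We assume that the graph of positive rates is connected, since components can be treated separately.

\emph{Traffic model}: Packets for destination $d$ arrive at source $s\ne d$ as a Poisson process of rate $\lambda_{sd}$. These processes are independent of each other and of the meetings.

\emph{Buffer constraint}: As in \cite{LXJ}, a node keeps its own packets in unlimited local queues, here one per destination. All other packets share one relay buffer of size $B$. A \emph{policy} may use the entire past of the network and may forward, copy or discard packets. It does not code packets together.

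\subsection{Basic Definitions}
\textbf{Capacity Region}: For a rate matrix $\mu$ put $\mu_d=\sum_s\mu_{sd}$. We write $\mu\in\Lambda$ if there are $x^d_{uv}\ge0$ with $\sum_dx^d_{uv}\le w_{uv}$ for all ordered pairs $(u,v)$, and
\begin{equation}
\sum_v(x^d_{uv}-x^d_{vu})=\delta^d_u:=\mu_{ud}-\mu_d\1\{u=d\} \label{eq:flow}
\end{equation}
for all $u,d$. This is the capacity region with unlimited buffers. No policy can sustain rates outside it, because the long-run rates of useful transmissions form such a flow.

\textbf{Supported Rates}: An algorithm supports $\lambda$ if it loses no packet and the state of the network is positive recurrent.

\textbf{Delays}: The queuing delay $\mathbf W$ of a packet is the time it spends in its local queue. The delivery delay $\mathbf T$ is the remaining time until delivery, and the end-to-end delay is $\mathbf D=\mathbf W+\mathbf T$. Subscripts $sd$ and $d$ indicate long-run averages over the packets of one pair or one destination.

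Until Section~\ref{sec:conv} we fix $\mu\in\Lambda$ and a flow $x$ for it. After cancelling cycles, each $x^d$ is acyclic. Let $F$ be the number of destinations with $\mu_d>0$, and set
\[
\eta=\frac{B}{B+12F},\qquad \lambda=\rho\,\eta\,\mu,\qquad 0<\rho<1 .
\]
We call $\rho$ the system load. The letters $K,K_1,K_2,\dots$ denote absolute constants.

\subsection{Handshake-Based Multi-Hop Relay Algorithms}
Both algorithms use local exponential timers. An \emph{admission} moves the first packet of a local queue into the relay buffer of the same node. If that queue is empty, a dummy packet is admitted instead. A \emph{release} removes a packet from the relay buffer of its destination, and we count this as its delivery. Dummies are handled like real packets. Consequently the relay occupancies evolve independently of the arrivals.

\emph{The case $B\ge F$.} Let $b=2m-1$ be the largest odd integer not exceeding $B/F$. For $0\le k\le b$ define
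\[
\pi(k)=\frac{\min\{k+1,\,b+1-k\}^2}{Z},\quad Z=\frac{m(m+1)(2m+1)}3 ,
\]
and let $\pi$ vanish elsewhere. Thus $\pi$ is the probability distribution proportional to $1,4,\dots,m^2,m^2,\dots,4,1$. With $L(k)=\pi(k-1)/\pi(k)$ and $R(k)=\pi(k+1)/\pi(k)$, put
\[
h(k)=\begin{cases}-\frac12\,(1-L(k)^2),&0\le k<m,\\[2pt] \phantom{-}\frac12\,(1-R(k)^2),&m\le k\le b.\end{cases}
\]
Reading terms with a vanishing factor $\pi$ as zero, define
\begin{align*}
G(k,l)&=\sum_{j\ge0}\pi(k+j)\pi(l-j)\,[h(k+j)-h(l-j)],\\
g(k,l)&=\frac{G(k,l)}{\pi(k)\pi(l)},\qquad \omega(l)=-\sum_{j\le l}\pi(j)h(j).
\end{align*}
Let $V_d$ be the set of nodes touched by $x^d$. Each $v\in V_d$ reserves $b$ places for destination $d$, serves them in order of arrival, and holds $q^d_v$ packets in them.

\begin{algorithm}[ht]
\caption{Graded handshake ($B\ge F$)}\label{alg:1}
\begin{algorithmic}[1]
\STATE When $u$ meets $v$, the direction $u\to v$ is offered to at most one destination, namely to $d$ with probability $x^d_{uv}/w_{uv}$. The direction $v\to u$ is treated likewise.
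\STATE On an offer to $d$, the nodes compare occupancies, and $u$ sends a packet with probability $g(q^d_u,q^d_v)$.
\STATE Source $s$ admits for $d$ at rate $\mu_{sd}\,\omega(q^d_s)/\pi(q^d_s)$.
\STATE Destination $d$ releases at rate $\mu_d\,\omega(q^d_d-1)/\pi(q^d_d)$.
\end{algorithmic}
\end{algorithm}

\emph{The case $B<F$.} Split the destinations into $B$ groups of size $\lfloor F/B\rfloor$ or $\lceil F/B\rceil$. Every node gives one place to each group $\G$. The state $z_v\in\G\cup\{0\}$ of this place is the destination of the packet in it, or $0$ if it is empty. Put $\kappa=3/13$ and
\[
j^d_{uv}=x^d_{uv}-x^d_{vu}\quad(d\in\G),\qquad j^0_{uv}=-\sum_{d\in\G}j^d_{uv},
\]
\[
r^{\G}_{uv}(z_u,z_v)=\kappa\,\big(j^{z_u}_{uv}-j^{z_v}_{uv}\big)^++\frac{w_{uv}}{13B}.
\]
The last expression is unchanged when $u$ and $v$ swap roles.

\begin{algorithm}[ht]
\caption{Exchange handshake ($B<F$)}\label{alg:2}
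\begin{algorithmic}[1]
\STATE When $u$ meets $v$, they select at most one group, namely $\G$ with probability $r^\G_{uv}(z_u,z_v)/w_{uv}$, and exchange the contents of their places for $\G$.
\STATE If $z_s=0$, source $s$ admits for $d\in\G$ at rate $\kappa\mu_{sd}$.
\STATE If $z_d=d$, destination $d$ releases at rate $\kappa\mu_d$.
\end{algorithmic}
\end{algorithm}

To see that the selection is possible, note that $|j^c_{uv}|\le\sum_{d\in\G}(x^d_{uv}+x^d_{vu})$ for all $c\in\G\cup\{0\}$. Hence $\sum_\G r^\G_{uv}\le4\kappa w_{uv}+w_{uv}/13=w_{uv}$.

\section{Analysis of the Packet Delivery Processes}\label{sec:proc}
\subsection{The Handshake Probabilities}
Three properties follow directly from the definitions. The ratio $R$ is nonincreasing, with $R(m-1)=1$. The function $h$ is strictly increasing. Finally, $\pi(b-k)=\pi(k)$ and $h(b-k)=-h(k)$.

\begin{lemma}\label{lem:g}
For $0\le k,l\le b$,
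\begin{equation}
G(k+1,l-1)-G(k,l)=\pi(k)\pi(l)\,[h(l)-h(k)]. \label{eq:grad}
\end{equation}
Moreover $g(k,l)=0$ if $k=0$ or $l=b$, and $0<g(k,l)\le1$ otherwise.
\end{lemma}
\begin{IEEEproof}
Identity \eqref{eq:grad} is immediate, and so is $G(b+1,\cdot)=G(\cdot,-1)=0$. Fix $\sigma=k+l$. The quantity $\pi(i)\pi(\sigma-i)[h(i)-h(\sigma-i)]$ changes sign under $i\mapsto\sigma-i$. Its sum over $i\ge k$ therefore equals its sum over $i\ge l+1$, that is,
\begin{equation}
G(k,l)=G(l+1,k-1). \label{eq:sym}
\end{equation}
This gives $G(0,l)=G(k,b)=0$. If $k>l$ then $G(k,l)>0$ because $h$ increases, and \eqref{eq:sym} extends this to $1\le k\le l<b$.

For the upper bound we first show that
\begin{equation}
h(k)-h(l)+R(k)L(l)\le1\qquad(k>l). \label{eq:key}
\end{equation}
If $l<m\le k$, the left side equals $1-\frac12(R(k)-L(l))^2$. If $m\le l<k$, put $y=R(k)L(l)=R(k)/R(l-1)\in[0,1]$. Since $R(l)\le R(l-1)\le1$,
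\[
h(k)-h(l)=\tfrac12\big(R(l)^2-R(k)^2\big)\le\tfrac12(1-y^2)\le1-y .
\]
The case $l<k<m$ follows by the reflection $(k,l)\mapsto(b-l,b-k)$.

Now let $k>l$, and suppose that $G(k+1,l-1)\le\pi(k+1)\pi(l-1)$. This holds trivially if $k=b$ or $l=0$. Then \eqref{eq:grad} and \eqref{eq:key} give $G(k,l)\le\pi(k)\pi(l)$. Downward induction on $k$ thus proves the bound for all $k>l$. For $1\le k\le l<b$, use \eqref{eq:sym} and $R(l)\le R(k-1)$ to get
\[
G(k,l)\le\pi(l+1)\pi(k-1)\le\pi(k)\pi(l).
\]
\end{IEEEproof}

By symmetry $\omega(-1)=\omega(b)=0$ and $\omega(l)=\omega(b-1-l)$. Define the \emph{efficiency} $\theta=\sum_{l=0}^{b-1}\omega(l)$, and write $\Omega_i=Z\omega(i-1)$ for $0\le i\le m$.

\begin{lemma}\label{lem:theta}
For $1\le i\le m$ we have $\max\{i^2/2,(i-1)^2\}\le\Omega_i\le i^2$. Furthermore $\theta\ge(b+2)/(b+14)$.
\end{lemma}
\begin{IEEEproof}
Since $L(i-1)=(1-1/i)^2$,
\begin{equation}
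\begin{split}
\Omega_i-\Omega_{i-1}&=\tfrac12(2i-1)\big(1+(1-1/i)^2\big)\\
&=2i-3+\tfrac2i-\tfrac1{2i^2}.
\end{split}\label{eq:Omega}
\end{equation}
The first form gives $i^2/2\le\Omega_i\le i^2$. The second shows that $\Omega_i-(i-1)^2$ increases for $i\ge1$. It equals $1/2$ at $i=1$ and $11/8>4/3$ at $i=2$.

If $m=1$ then $\theta=1/4$. If $m\ge2$ then
\begin{align*}
Z\theta&=2\sum_{i<m}\Omega_i+\Omega_m\\
&\ge\tfrac13(m-1)\big(2(m-1)^2+1\big)+1+\tfrac43(2m-3),
\end{align*}
so $3Z(1-\theta)\le9m^2-14m+12$. We must show that $1-\theta\le12/(2m+13)$. This follows from
\begin{multline*}
36Z-(2m+13)(9m^2-14m+12)\\=6m^3-53m^2+170m-156>0 .
\end{multline*}
Indeed, the cubic equals $20$ at $m=2$, and its derivative has no real zero.
\end{IEEEproof}

\subsection{Occupancy Distribution of the Relay Buffers}
\begin{lemma}\label{lem:pf1}
Under Algorithm~\ref{alg:1}, for each $d$ the process $(q^d_v)_{v\in V_d}$ is an irreducible Markov chain with stationary distribution
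\[
\Pi(q)=\prod_{v\in V_d}\pi(q_v).
\]
Source $s$ admits for $d$ at mean rate $\theta\mu_{sd}\ge\eta\mu_{sd}$.
\end{lemma}
\begin{IEEEproof}
We drop the superscript $d$. Since $x$ is acyclic, at most one direction of a meeting is offered to $d$. Thus a packet moves from $u$ to $v$ at rate $x_{uv}g(q_u,q_v)$. By Lemma~\ref{lem:g} no buffer overflows.

Fix a state $q$. For each type of transition we compute the probability flow into $q$ minus the flow out of $q$, divided by $\Pi(q)$. By \eqref{eq:grad}, the link $(u,v)$ contributes $x_{uv}[h(q_v)-h(q_u)]$. By \eqref{eq:flow}, all links together contribute $-\sum_u\delta_uh(q_u)$. Admission at $s$ contributes
\[
\mu_{sd}\,\frac{\omega(q_s-1)-\omega(q_s)}{\pi(q_s)}=\mu_{sd}\,h(q_s),
\]
and release contributes $-\mu_dh(q_d)$ in the same way. These terms add up to $\sum_u\delta_uh(q_u)$. The total is zero, so $\Pi$ is stationary.

Every node of $V_d$ has a path to $d$ along links with $x_{uv}>0$. A packet closest to $d$ can move along such a path and be released, so the empty state is reachable from every state. As $\Pi$ has full support, the chain is irreducible.

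The mean admission rate is $\mu_{sd}\sum_l\omega(l)=\theta\mu_{sd}$. Lemma~\ref{lem:theta} and $b+2>B/F$ give $\theta\ge\eta$.
\end{IEEEproof}

\begin{lemma}\label{lem:pf2}
Under Algorithm~\ref{alg:2}, for each group $\G$ the process $(z_v)_v$ is an irreducible Markov chain whose stationary distribution is uniform on $(\G\cup\{0\})^n$. Source $s$ admits for $d\in\G$ at mean rate $\kappa\mu_{sd}/(|\G|+1)\ge\eta\mu_{sd}$.
\end{lemma}
\begin{IEEEproof}
Put $\delta^0_u=-\sum_{d\in\G}\delta^d_u$, so that $\sum_vj^c_{uv}=\delta^c_u$ for all $c\in\G\cup\{0\}$. We compare the total rates into and out of a state $z$. The pair $\{u,v\}$ contributes
\[
r^\G_{uv}(z_v,z_u)-r^\G_{uv}(z_u,z_v)=-\kappa\big(j^{z_u}_{uv}+j^{z_v}_{vu}\big),
\]
and the sum over all pairs is $-\kappa\sum_u\delta^{z_u}_u$. Admissions and releases at $u$ contribute
\[
\kappa\sum_{d\in\G}\delta^d_u\big(\1\{z_u=d\}-\1\{z_u=0\}\big)=\kappa\,\delta^{z_u}_u .
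\]
The total is zero, so the uniform distribution is stationary. Every exchange on a link has positive rate, so each packet in turn can be brought to its destination and released. Irreducibility follows as before.

Admission takes place only when $z_s=0$, which has probability $1/(|\G|+1)$. Finally, with $p=\lceil F/B\rceil\ge2$,
\[
\frac{|\G|+1}{\kappa}\le\frac{13(p+1)}3\le1+12(p-1)<\frac1\eta .
\]
\end{IEEEproof}

\subsection{Throughput Capacity}
\begin{theorem}\label{th:cap}
In every network of Section~\ref{sec:pre}, for every $\mu\in\Lambda$ with $F$ destinations, every $B\ge1$ and every $\rho<1$, the algorithm supports the rates
\[
\lambda=\rho\,\frac{B}{B+12F}\,\mu .
\]
\end{theorem}
\begin{IEEEproof}
No packet is dropped. Each local queue is served at the admission epochs of an irreducible finite chain that is independent of the arrivals. By Lemmas~\ref{lem:pf1} and~\ref{lem:pf2}, the rate of these epochs exceeds $\lambda_{sd}$. By Loynes' theorem \cite{Loynes}, the queue lengths are tight. The relay buffers have finitely many states, including the marks that distinguish real packets from dummies. The state in which everything is empty is reachable from every state, so tightness implies that it is positive recurrent.
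\end{IEEEproof}

\section{Delay Performance}\label{sec:delay}
\subsection{Queuing Delay}
In this subsection $B\ge F$. The admission epochs are not Poisson, because a source feels congestion anywhere downstream. Nevertheless, the product form bounds their fluctuations by a computation at the source alone. We use the Feynman--Kac method for nonreversible chains, as in \cite{Wu}.

\begin{lemma}\label{lem:fk}
Let $N(t)$ count the admissions of a pair $(s,d)$ during a time $t$ in steady state. For $0\le\gamma\le1/2$,
\[
\E\,e^{-\gamma N(t)}\le\exp\{-\theta\mu_{sd}\,t\,(\gamma-K_1\gamma^2)\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $a=1-e^{-\gamma}\le1/2$. Take the generator of the chain in Lemma~\ref{lem:pf1} and multiply the off-diagonal entries of these admissions by $e^{-\gamma}$. Call the result $A$. Then $\E e^{-\gamma N(t)}=\langle1,e^{tA}1\rangle$ in $L^2(\Pi)$. Since $\Pi$ is stationary,
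\begin{align*}
-\langle f,Af\rangle={}&\tfrac12\sum_{\text{all}}\Pi(q)c(q,q')\,(f(q')-f(q))^2\\
&+a\sum_{\text{admissions}}\Pi(q)c(q,q')f(q)f(q'),
\end{align*}
where $c$ denotes the original transition rates. In the first sum we keep only the admissions of $(s,d)$. Fix all coordinates except $q_s$, and write $f_l$ for the value at $q_s=l$. Apart from the factor $\mu_{sd}$ and the weight of the fixed coordinates, what remains is
\[
\Phi=\frac{1-a}2\sum_l\omega(l)(f_{l+1}-f_l)^2+a\sum_l\nu(l)f_l^2,
\]
where $\nu(l)=\frac12(\omega(l-1)+\omega(l))$ and $\sum_l\nu(l)=\theta$.

Let $S_l=\sum_{k\le l}(\nu(k)-\theta\pi(k))$. We claim that $|S_l|\le12\,\omega(l)$. For $1\le i\le m$, Lemma~\ref{lem:theta} gives
\[
0\le Z(\pi-\nu)(i-1)\le3i,\qquad 0\le(1-\theta)Z\pi(i-1)\le6i .
\]
Hence $Z|(\nu-\theta\pi)(i-1)|\le6i$, and so $Z|S_{i-1}|\le3i(i+1)\le12\,\Omega_i$. The remaining cases follow from $S_{b-1-l}=-S_l$.

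Summation by parts now gives
\begin{align*}
&a\Big|\sum_l(\nu(l)-\theta\pi(l))f_l^2\Big|\le12a\sum_l\omega(l)\,|f_{l+1}^2-f_l^2|\\
&\quad\le\sum_l\omega(l)\Big[\tfrac14(f_{l+1}-f_l)^2+144a^2(f_l+f_{l+1})^2\Big].
\end{align*}
Also $\sum_l\omega(l)(f_l+f_{l+1})^2\le4\sum_l\nu(l)f_l^2$ and $\nu\le\pi$. Therefore
\[
\Phi\ge(a\theta-576a^2)\sum_l\pi(l)f_l^2 .
\]
Since $\theta\ge1/5$ and $\gamma-\gamma^2/2\le a\le\gamma$, we obtain
\[
\langle f,Af\rangle\le-\theta\mu_{sd}(\gamma-K_1\gamma^2)\|f\|^2,\qquad K_1=2881 .
\]
Apply this to $f=e^{tA}1$ in the derivative of $\|e^{tA}1\|^2$, and use $\langle1,e^{tA}1\rangle\le\|e^{tA}1\|$.
\end{IEEEproof}

\begin{lemma}\label{lem:Q}
The stationary length $Q$ of each local queue satisfies $\E Q\le K/(1-\rho)$.
\end{lemma}
\begin{IEEEproof}
Choose the time unit so that $\theta\mu_{sd}=1$. The arrival rate is then some $\lambda'\le\rho$. Let $P(I)$ and $N(I)$ count arrivals and admission epochs in an interval $I$. Loynes' formula reads
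\[
Q=\sup_{t\ge0}\{P(-t,0]-N(-t,0]\}.
\]
For integers $k\ge0$ put
\[
Y_k=\big(P(-k-1,-1]-\lambda'k\big)+\big(k-N(-k,0]\big).
\]
With $\sigma=1-\rho$, we have $Q\le P(-1,0]+\sup_k(Y_k-\sigma k)$.

The processes $P$ and $N$ are independent. By Lemma~\ref{lem:fk}, any increment $\Delta$ of $Y$ over $t\ge1$ steps satisfies $\E e^{\gamma\Delta}\le e^{K_2\gamma^2t}$ for $0\le\gamma\le1/2$, where $K_2=K_1+1$. Taking $\gamma=(K_2t)^{-1/2}$ yields $\E(\Delta^+)^4\le K_3t^2$.

Let $Y^*_J=\max_{k\le2^J}Y_k^+$. Each interval $(0,k]$ is a union of dyadic intervals of distinct lengths, and $(0,2^J]$ contains $2^{J-i}$ dyadic intervals of length $2^i$. Hence
\[
\|Y^*_J\|_4\le\sum_{i=0}^J\big(2^{J-i}K_34^i\big)^{1/4}\le K_42^{J/2}.
\]
Choose $J_0$ with $\sigma^{-2}\le2^{J_0}<2\sigma^{-2}$. Using $(y-c)^+\le y^4/c^3$,
\begin{align*}
\E\sup_k(Y_k-\sigma k)&\le\E Y^*_{J_0}+\sum_{J>J_0}\E\big(Y^*_J-\sigma2^{J-1}\big)^+\\
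&\le\frac{\sqrt2K_4}{\sigma}+\frac{8K_4^4}{\sigma^32^{J_0}}\le\frac{K_5}{\sigma}.
\end{align*}
Finally, $\E P(-1,0]\le1$.
\end{IEEEproof}

\subsection{Delivery Delay and End-to-end Delay}
By Lemmas~\ref{lem:pf1} and~\ref{lem:pf2}, the mean number of packets for $d$ in all relay buffers, dummies included, is exactly $|V_d|\,b/2$ under Algorithm~\ref{alg:1} and $n/(|\G|+1)$ under Algorithm~\ref{alg:2}. Both are at most $nB/F$. Real packets for $d$ pass through at rate $\rho\eta\mu_d$. Applying Little's law to the relay buffers, and to the local queues with Lemma~\ref{lem:Q}, proves the following.

\begin{theorem}\label{th:delay}
In the setting of Theorem~\ref{th:cap}, for every $B\ge1$,
\[
\E\{\mathbf T_d\}\le\frac{n}{\rho\,\mu_d}\Big(12+\frac BF\Big).
\]
If $B\ge F$, then in addition
\[
\E\{\mathbf W_{sd}\}\le\frac{K}{(1-\rho)\lambda_{sd}} .
\]
\end{theorem}

\begin{corollary}\label{cor}
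Let $0<\epsilon\le1/2$ and $\mu\in\Lambda$. With $B=\lceil24F/\epsilon\rceil$, Algorithm~\ref{alg:1} supports $(1-\epsilon)\mu$, and $\E\{\mathbf D_d\}\le K_6\,n/(\epsilon\mu_d)$ for every destination $d$.
\end{corollary}
\begin{IEEEproof}
Here $\eta\ge1-\epsilon/2$, so $\rho=(1-\epsilon)/\eta$ lies in $[1/2,1-\epsilon/2]$. Thus $\E\{\mathbf T_d\}=O(n/(\epsilon\mu_d))$. The fewer than $n$ local queues for $d$ hold at most $2Kn/\epsilon$ packets on average, and their total arrival rate is at least $\mu_d/2$.
\end{IEEEproof}

\section{Performance Limits}\label{sec:conv}
Let $n\ge4$ be even and let $w_{uv}=1$ for all pairs. As in \cite{LXJ}, the nodes are matched in couples, and each node $u$ sends to its partner $u'$. Thus $F=n$. The rate $n/2$ per flow lies in $\Lambda$: send rate $1$ directly and rate $1/2$ through each of the $n-2$ relays.

Suppose that a policy starts with empty relay buffers and delivers $(n\lambda+o(1))H$ distinct packets in expectation by time $H$. We say that it has throughput $\lambda$. Its mean delay is the lower limit, as $H\to\infty$, of the expected total delay of these packets divided by their expected number.

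\begin{theorem}\label{th:conv}
In this network, suppose that a policy with buffer size $B\ge1$ has throughput $(1-\epsilon)n/2$, where $0<\epsilon<1$. Then
\[
1-\epsilon\le\frac{B}{B+n/1536}.
\]
If $\epsilon\le1/24$, its mean end-to-end delay is at least $1/(768\epsilon)$.
\end{theorem}

The proof uses an alternating sum of queues. A similar device shows that critical push--pull networks cannot be stabilized \cite{NRS}.

\begin{IEEEproof}
The first claim is equivalent to $B\ge(1-\epsilon)n/(1536\epsilon)$.

\emph{The case $\epsilon>1/24$.} At any time a relay holds packets for at most $B$ destinations, and it meets each of them at rate $1$ regardless of the past. Direct deliveries have rate at most $1$ per flow. Hence $(1-\epsilon)n/2\le1+B\le2B$, which suffices.

\emph{The case $\epsilon\le1/24$.} Fix a horizon $H$. For each packet delivered by time $H$, retain only the chain of transmissions that first brought it to its destination, starting from the last time this chain left the source. For $v\notin\{u,u'\}$, let $Q_{(u,v)}(t)$ count the packets of source $u$ whose chain is waiting at relay $v$ at time $t$. Put
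\[
\bar B_H=\frac1{nH}\int_0^H\E\sum_eQ_e(t)\,dt\le B,\qquad\bar B=\liminf_{H\to\infty}\bar B_H .
\]

Each meeting offers one opportunity in each direction, giving $n(n-1)H$ in expectation. Call an opportunity \emph{wasted} unless it carries the first or last hop of a retained chain. Every chain has two such hops, except for the direct ones, whose expected number is at most $nH$. So the expected number of wasted opportunities is at most
\[
n(n-1)H-2(n\lambda+o(1))H+nH=(\epsilon n^2+o(1))H ,
\]
where $\lambda=(1-\epsilon)n/2$.

On the ordered pairs $e=(u,v)$ with $v\notin\{u,u'\}$, define $\tau(u,v)=(v',u)$. An opportunity on $e$ that is not wasted either raises $Q_e$ by one or lowers $Q_{\tau e}$ by one. One between partners that is not wasted changes no $Q_e$. The map $\tau$ has $n(n-2)/4$ orbits, each consisting of four links with distinct pairs of endpoints. For each orbit choose a member $e$ and put
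\[
X=\sum_{i=0}^3(-1)^iQ_{\tau^ie},\qquad M=\sum_{i=0}^3(-1)^iC_{\tau^ie},
\]
where $C_e(t)$ counts the meetings of the endpoints of $e$. An opportunity on $\tau^ie$ that is not wasted changes both $X$ and $M$ by $(-1)^i$, whichever way it is used. A wasted opportunity changes at most one counter $C$ and two queues $Q$. It therefore adds at most $3$ to the total variation of $X-M$, summed over all orbits.

The process $M$ is a symmetric random walk with jump rate $4$. Its increment $\Delta$ over a time $t\ge1/4$ has $\E\Delta^2=4t$ and $\E\Delta^4=4t+3(4t)^2$. By H\"older's inequality,
\[
\E|\Delta|\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}\ge\sqrt t .
\]
Over a window $(t_0,t_0+t]$, on the other hand, $|\Delta|$ is at most $|X(t_0)|+|X(t_0+t)|$ plus the variation of $X-M$. Sum over the orbits, take expectations, average over $t_0\in[0,H-t]$, and let $H\to\infty$. This gives
\[
\frac{n(n-2)}4\sqrt t\le2n\bar B+3\epsilon n^2t .
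\]
Since $n-2\ge n/2$, we get $\sqrt t\le16\bar B/n+24\epsilon t$. The choice $\sqrt t=1/(48\epsilon)\ge1/2$ yields
\[
B\ge\bar B\ge\frac{n}{1536\,\epsilon}.
\]
Finally, the delivered packets spend an expected total time $nH\bar B_H$ at relays. Their mean delay is thus at least $\bar B/\lambda\ge1/(768\epsilon)$.
\end{IEEEproof}

In this network $\mu_d=n/2$, so Corollary~\ref{cor} gives buffer size $O(n/\epsilon)$ and delay $O(1/\epsilon)$. Theorem~\ref{th:conv} shows that both orders are optimal.

\section{Numerical Results}\label{sec:num}
The following values are computed from the formulas above. For $b=3$ we have $\pi=(1,4,4,1)/10$ and $h=(-16,-15,15,16)/32$. The nonzero handshake probabilities $g(k,l)$ are
\[
\begin{array}{c|ccc}
 & l=0 & l=1 & l=2\\ \hline
k=1 & 1/32 & 31/128 & 1/16\\
k=2 & 31/32 & 1 & 31/128\\
k=3 & 1 & 31/32 & 1/32
\end{array}
\]
The efficiency, which is the same in every network, is
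\[
\begin{array}{c|ccccc}
b & 1 & 3 & 5 & 7 & 9\\ \hline
\theta & 0.250 & 0.338 & 0.419 & 0.486 & 0.541
\end{array}
\]
By \eqref{eq:Omega}, $\Omega_i=(i-1)^2+O(\log(i+1))$, so $b(1-\theta)\to9$.

The first table shows that a sender is sometimes \emph{less} willing to transmit to an emptier receiver. This cannot be avoided within \eqref{eq:grad}. That identity gives $g(k,0)+g(b,k)=g(b,0)\le1$. If $g$ increased in its first argument and decreased in its second, we would have $g(k,l)+g(l,k)\le1$. At most half of the offers would then be used in steady state.

\section{Conclusion}\label{sec:end}
We have determined, up to the constant in front of $n$, the fraction of capacity that a shared buffer of size $B$ guarantees in every $n$-node MANET with independent Poisson meetings and uncoded packets. It is $B/(B+\Theta(n))$, the form already found for two-hop relaying among identical nodes. Local handshakes attain it without loss, and their delay near capacity is order-optimal in the worst case. Two questions remain open here. We have not bounded the queuing delay uniformly over networks when $B<F$. Our product forms also do not cover slotted models with many simultaneous transmissions, or meetings that are correlated in time.

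\begin{thebibliography}{99}
\bibitem{GT} M.~Grossglauser and D.~Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, 2002.
\bibitem{NM} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
\bibitem{GGL} M.~Garetto, P.~Giaccone, and E.~Leonardi, ``Capacity scaling in delay tolerant networks with heterogeneous mobile nodes,'' in \emph{ACM MobiHoc}, 2007.
\bibitem{HC} J.~D. Herdtner and E.~K.~P. Chong, ``Throughput-storage tradeoff in ad hoc networks,'' in \emph{IEEE INFOCOM}, 2005.
\bibitem{Liu14} J.~Liu, M.~Sheng, Y.~Xu, H.~Sun, X.~Wang, and X.~Jiang, ``Throughput capacity of two-hop relay MANETs under finite buffers,'' in \emph{IEEE PIMRC}, 2014, arXiv:1509.06889.
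\bibitem{LXJ} J.~Liu, Y.~Xu, and X.~Jiang, ``End-to-end delay in two hop relay MANETs with limited buffer,'' arXiv:1509.06921, 2015.
\bibitem{Liu16} J.~Liu, Y.~Xu, Y.~Shen, X.~Jiang, and T.~Taleb, ``On performance modeling for MANETs under general limited buffer constraint,'' arXiv:1609.02252, 2016.
\bibitem{GLS} P.~Giaccone, E.~Leonardi, and D.~Shah, ``Throughput region of finite-buffered networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~18, 2007.
\bibitem{LMS} L.~B. Le, E.~Modiano, and N.~B. Shroff, ``Optimal control of wireless networks with finite buffers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20, 2012.
\bibitem{XE} D.~Xue and E.~Ekici, ``Delay-guaranteed cross-layer scheduling in multi-hop wireless networks,'' arXiv:1009.4954, 2010.
\bibitem{SN} S.~Supittayapornpong and M.~J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.
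\bibitem{Martin} J.~B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Syst.}, vol.~41, 2002.
\bibitem{JMS} P.~R. Jelenkovi\'c, P.~Mom\v{c}ilovi\'c, and M.~S. Squillante, ``Buffer scalability of wireless networks,'' IBM Research Report RC23781, 2005.
\bibitem{vD} N.~M. van Dijk, \emph{Queueing Networks and Product Forms: A Systems Approach}. Wiley, 1993.
\bibitem{Spitzer} F.~Spitzer, ``Interaction of Markov processes,'' \emph{Adv. Math.}, vol.~5, 1970.
\bibitem{CT} C.~Cocozza-Thivent, ``Processus des misanthropes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~70, 1985.
\bibitem{Kar} V.~Karimipour, ``Multispecies asymmetric simple exclusion process and its relation to traffic flow,'' \emph{Phys. Rev. E}, vol.~59, 1999.
\bibitem{GNK} R.~Groenevelt, P.~Nain, and G.~Koole, ``The message delay in mobile ad hoc networks,'' \emph{Perform. Eval.}, vol.~62, 2005.
\bibitem{Loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
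\bibitem{Wu} L.~Wu, ``A deviation inequality for non-reversible Markov processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~36, 2000.
\bibitem{NRS} Y.~Nazarathy, L.~Rojas-Nandayapa, and T.~S. Salisbury, ``Non-existence of stabilizing policies for the critical push--pull network and generalizations,'' \emph{Oper. Res. Lett.}, vol.~41, 2013.
\end{thebibliography}

\end{document}
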